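# Learning Networks Obeying Conservation Laws Costs the Square of the Injection Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network obeying a conservation law satisfies a balance equation $X=B^*Y$, where the sparse matrix $B^*\in\mathbb R^{p\times p}$ encodes its edges. Rayas, Anguluri and Dasarathy studied how to learn $B^*$ from $n$ samples of the potentials $Y$ when the injections $X$ are Gaussian with a known covariance $\Sigma_X$. Their sample size grows quadratically in a measure of the conditioning of $\Sigma_X$. Since $\Sigma_X$ is known, this factor might look like an artifact of the analysis. We show that, for well-conditioned networks of bounded degree, the optimal exponent of the condition number $\kappa$ of $\Sigma_X$ is exactly two. For every $\eta>0$ we construct such networks in which $\kappa^{2-\eta}\log p$ samples cannot detect an edge of weight $1/2$. Conversely, order $\kappa^2\log^2p$ samples suffice for entrywise error $O(\sqrt{\log p/n})$, with no incoherence condition and no factor of $\kappa$ in the error. When $\kappa$ is unrestricted, $p-1$ samples cannot tell a path from a cycle.

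## 1 Introduction

Let $\mathcal G$ be a graph on $[p]=\{1,\dots,p\}$, and let $B^*\succ0$ be a symmetric matrix whose off-diagonal support is the edge set of $\mathcal G$. Injected flows $X$ and node potentials $Y$ are related by
$$X=B^*Y.\tag{1}$$
In a resistive circuit, $B^*$ is a grounded Laplacian and (1) is Kirchhoff's law. We consider the problem posed by Rayas, Anguluri and Dasarathy [1]: recover $B^*$ from samples of $Y$, knowing only that $X\sim\mathcal N(0,\Sigma_X)$. A main attraction of their formulation is that the injections may be arbitrarily correlated. We ask what this generality costs.

We first review the related work. The precision-matrix methods of [4] use uncorrelated injections. The penalized likelihood estimator of [1] allows a general $\Sigma_X$. It has since been extended to time series [2] and given a dedicated solver [3]. These works give sufficient conditions and algorithms. The lower bounds of [5] concern a model in which the injections are observed too.

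The closest statistical results concern Gaussian graphical models. Minimax rates under eigenvalue bounds appear in [7, 8]. Misra, Vuffray and Lokhov [6] showed that the sample complexity of graph recovery does not depend on the condition number at all. One might expect the same for (1), especially since $\Sigma_X$ is known. We know of no earlier lower bound for (1) that grows with the conditioning of $\Sigma_X$.

Our contributions are as follows, with $\kappa$ denoting a bound on the condition number of $\Sigma_X$.

- **A lower bound.** Detecting one strong edge in a well-conditioned network of bounded degree can require $\kappa^{2-\eta}\log p$ samples, for any $\eta>0$. The proof builds a cascade of perturbations, each concealed by a weaker one.
- **An upper bound with the same exponent.** Order $\kappa^2\log^2p$ samples give no false edges and entrywise error $O(\sqrt{\log p/n})$.
- **A small example.** If $\kappa$ is unrestricted, a path and a cycle cannot be distinguished from fewer than $p$ samples, even under the incoherence condition of [1].

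**Organization of the paper.** Section 2 sets up the problem. Section 3 states the results and gives the constructions. Section 4 contains the example, and Section 5 lists open questions. Proofs are in the Appendix.

**Notation.** We write $\|A\|_\infty$, $\|A\|_2$ and $\|A\|_F$ for the entrywise maximum, operator and Frobenius norms, and $\nu_A$ for the largest absolute row sum. The Euclidean norm is $|x|$, and $\langle A,A'\rangle=\operatorname{Tr}(A^\top A')$. The symbols $\lesssim$ and $\asymp$ hide constants, and between symmetric matrices they refer to the semidefinite order. Total variation distance is denoted by $\mathrm{TV}$.

## 2 Problem Setup

Let $\mathfrak B(p,d,K)$ be the set of symmetric $p\times p$ matrices with spectrum in $[1/K,K]$ and at most $d$ nonzero entries per row. The *model* $(B,C)$ is the distribution of $Y=B^{-1}X$ with $X\sim\mathcal N(0,C)$. We observe $n$ independent samples from $(B^*,\Sigma_X)$, where $B^*\in\mathfrak B(p,d,K)$ and $\Sigma_X\succ0$ is known. Write $\Sigma^*=\operatorname{Cov}(Y)$.

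We repeatedly use Kron reduction [11]. If $BY=X$ is split into two blocks, then
$$(B_{11}-B_{12}B_{22}^{-1}B_{21})Y_1=X_1-B_{12}B_{22}^{-1}X_2.\tag{2}$$

**Remark 1** (*Conditioning in [1]*). Put $\chi=\nu_{\Sigma_X^{-1}}\max_i\Sigma^*_{ii}$. With the other parameters fixed, Theorem 1 of [1] asks for $n\gtrsim\chi^2d^2\log p$ and gives error of order $\chi\sqrt{\log p/n}$. The quantity $\chi$ is an analogue of the condition number of $\Sigma_X$, and equals it when $B^*=I$ and $\Sigma_X$ is diagonal.

**Remark 2** (*Why a new upper bound is needed*). As stated, assumption [A2] of [1] reads $\nu_{B^*}^2\chi\le1/(4d)$. But
$$\Sigma^*_{ii}\ge\lambda_{\min}(\Sigma_X)/\|B^*\|_2^2\ge1/(\nu_{\Sigma_X^{-1}}\nu_{B^*}^2),$$
so $\nu_{B^*}^2\chi\ge1$ and no model satisfies it. We therefore use no result of [1].

## 3 A Hard Family and Statistical Guarantees

### 3.1 Statement of main results

**Theorem 1** (*Lower bound*). For every $\eta\in(0,1)$ there are constants $d,c_1,\kappa_0$ with the following property. Let
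$$\kappa\ge\kappa_0,\qquad p\ge\kappa^{c_1},\qquad n\le\kappa^{2-\eta}\min\{\log p,\kappa\}.$$
Then there are a covariance $\Sigma_X$ with condition number at most $\kappa$ and priors $\pi_0,\pi_1$ on $\mathfrak B(p,d,6)$ such that:

(a) $B^*_{12}=0$ under $\pi_0$, and $B^*_{12}=-1/2$ under $\pi_1$;

(b) the two induced laws of the $n$ samples are within $1/10$ in total variation;

(c) every estimator satisfies $\mathbb P(|\widehat B_{12}-B^*_{12}|\ge1/4)\ge9/20$ for some $B^*\in\mathfrak B(p,d,6)$.

**Theorem 2** (*Upper bound*). For all $d,K\ge1$ there are constants $c_2,c_3$ with the following property. Let $p\ge2$, let $\Sigma_X$ have condition number at most $\kappa$, and let $n\ge c_2\kappa^2\log^2p$. For every $B^*\in\mathfrak B(p,d,K)$, with probability at least $1-1/p$, the estimator of Section 3.4 satisfies:

(a) $\widehat B_{ij}=0$ whenever $B^*_{ij}=0$;

(b) $\|\widehat B-B^*\|_\infty\le c_3\sqrt{\log p/n}$;

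(c) $\widehat B_{ij}$ has the correct sign whenever $|B^*_{ij}|>c_3\sqrt{\log p/n}$.

Let $n^*$ be the least $n$ such that, for every $\Sigma_X$ with condition number at most $\kappa$, some estimator has entrywise error below $1/4$ with probability at least $2/3$ throughout $\mathfrak B(p,d,6)$. The two theorems give the following.

**Corollary 1.** Let $\eta,d,c_1,\kappa_0$ be as in Theorem 1. If $\kappa\ge\kappa_0$ and $\kappa^{c_1}\le p\le e^\kappa$, then
$$\kappa^{2-\eta}\log p\le n^*\lesssim\kappa^2\log^2p.$$

The transition is abrupt. The minimax error is still constant at $n=\kappa^{2-\eta}\log p$, and is already $O(1/\kappa)$ at $n\asymp\kappa^2\log^2p$.

**Remark 3** (*Scope*). The degree in Theorem 1 depends on $\eta$, but not on $\kappa$ or $p$. The hard networks have weights of both signs and contain weak edges besides the tested one. We do not claim that they satisfy the incoherence condition of [1] or have bounded $\nu_{B^{*-1}}$. The estimator in Theorem 2 uses exhaustive search.

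### 3.2 Outline of the main analysis

This subsection is informal. Adding an edge of weight $r$ stiffens the network and shrinks the potentials. For a suitable $\Sigma_X$, extra injection variance of order $r$ at distant nodes undoes the shrinkage exactly.

Since $\Sigma_X$ is known, we cannot simply add this variance. Instead, we import it through edges of weight $r'$ that lead to unknown directions of variance $\kappa$. They contribute variance $\kappa r'^2$, so we need $r\approx\kappa r'^2$.

The new edges must be concealed in turn, but they are weaker than the old ones as long as $r>1/\kappa$. Repeating the step brings the weights from $1$ down to nearly $1/\kappa$. Edges of weight $\sqrt{\log p/n}$ in random locations need no concealment. The cascade therefore closes when $n$ is somewhat below $\kappa^2\log p$.

Shifting a parameter through the second-order effect of a hidden perturbation is an idea used for precision matrices in [7]. The new step here is to iterate it exactly, with bounded degree and a single known $\Sigma_X$.

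The upper bound runs the same recursion in reverse. A Newton step turns an error $r$ into $\kappa r^2$ plus noise, which is a contraction below $1/\kappa$.

### 3.3 The hard family and supporting lemmas

**Parameters.** Fix $L\ge3$ with $\tau=1/(L+2)<\eta/4$. For a large integer $\Lambda$, which will be of order $\kappa$, put
$$k_0=1,\qquad M_\ell=(k_\ell\Lambda^5)^4,\qquad N_\ell=(k_\ell M_\ell\Lambda^5)^4,\qquad k_{\ell+1}=k_\ell M_\ell N_\ell.$$
Then $k_L=\Lambda^\zeta$ for an integer $\zeta$ depending only on $L$. Set $b=2^{3\zeta/\tau}$ and take $\Lambda$ to be a power of $b$. Write $M_\ell N_\ell=b^{h_\ell}$ for $\ell<L$, and define
$$a_\ell=2^{-h_\ell}\ge\Lambda^{-\tau/3},\qquad\rho_\ell=\Lambda^{-\ell\tau},\qquad r_\ell=\rho_\ell\ \ (\ell<L),\qquad r_L=\rho_L^2.$$
Throughout the lower bound, $\Lambda\to\infty$ and constants may depend on $L$.

**Nodes.** There are three kinds.

- *Sites* form levels $V_0,\dots,V_L$, with $V_0=\{1,2\}$. Let $\Omega_\ell=\mathbb Z_{M_\ell}\times[N_\ell]$. Level $V_{\ell+1}$ is the disjoint union of the *leaves* $V_\ell\times\Omega_\ell$ and the *sources* $[k_\ell]\times\Omega_\ell$.
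- Each $v\in V_\ell$ with $\ell<L$ is the root of a complete $b$-ary tree of depth $h_\ell$ with leaf set $\{v\}\times\Omega_\ell$. The remaining nodes of these trees are *interior nodes*.
- The sites and interior nodes number $O(\Lambda^\zeta)$. All other nodes of $[p]$ form the *pool*.

Let $J_\ell:\mathbb R^{V_\ell}\to\mathbb R^{V_{\ell+1}}$ be the isometry $f\mapsto f\otimes\mathbf 1/\sqrt{M_\ell N_\ell}$, with image supported on the leaves.

**The priors.** We define random isometries $W_\ell:\mathbb R^{k_\ell}\to\mathbb R^{V_\ell}$. Take $W_0=e_1$ under $\pi_0$ and $W_0=(e_1-e_2)/\sqrt2$ under $\pi_1$. Given $W_\ell$, draw independent uniform shifts $s_i\in\mathbb Z_{M_\ell}$ for $i\in[N_\ell]$, and independent uniform signs $\xi_j$ for $j\in\mathbb Z_{M_\ell}$. Set $W_{\ell+1}=(\Phi+\Psi)/\sqrt2$, where
$$\begin{aligned}\Phi(e_c\otimes e_j\otimes e_i)&=W_\ell e_c\otimes e_{j+s_i}\otimes e_i&&\text{on the leaves},\\ \Psi(e_c\otimes e_j\otimes e_i)&=\xi_j\,e_c\otimes e_j\otimes e_i&&\text{on the sources}.\end{aligned}$$
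By induction, the columns of $W_\ell$ have disjoint supports of size at most $\ell+2$. Finally, let $\iota$ be the matrix of a uniformly random injection of $[k_L]$ into the pool.

Write $y_\ell$ for the coordinates on $V_\ell$ and $z$ for those on the pool. The network $B$ is the matrix of the quadratic form
$$\sum_\ell|y_\ell|^2+\sum_v\omega_v\Big(y_v-\frac1{2\sqrt b}\sum_{w\text{ child of }v}y_w\Big)^2+\sum_\ell r_\ell|W_\ell^\top y_\ell|^2+|z+\rho_L\iota W_L^\top y_L|^2.\tag{3}$$
Here $v$ ranges over nodes with children, and $\omega_v=\sum_{j=0}^{h-1}4^{-j}$, where $h$ is the depth of the tree containing $v$ and its children.

**Lemma 1** (*The network*). For large $\Lambda$, we have $B\in\mathfrak B(p,2b+L+3,6)$ and $B_{12}=(W_0W_0^\top)_{12}$. The rows of the interior nodes are nonrandom. Eliminating these nodes replaces the first two sums of (3) by
$$y^\top B^0y=\sum_\ell|y_\ell|^2+\sum_{\ell<L}|y_\ell-a_\ell J_\ell^\top y_{\ell+1}|^2.$$

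**The injection covariance.** Let $\mathcal X_\ell=\mathbb R^{\{\ell,\dots,L\}}$. Define $A_\ell$ on $\mathcal X_\ell$ by
$$x^\top A_\ell x=\sum_{j=\ell}^Lx_j^2+\sum_{j=\ell}^{L-1}(x_j-a_jx_{j+1})^2,$$
so that $I\preceq A_\ell\preceq5I$. Starting from $\Delta_L=r_L$ and $G_L=\Lambda r_L$, define recursively
$$\begin{gathered}F_\ell=\Delta_\ell(2A_\ell+\Delta_\ell)^{-1},\qquad\Delta_{\ell-1}=r_{\ell-1}\oplus(2\Delta_\ell^{-1}+A_\ell^{-1})^{-1},\\ G_{\ell-1}=0\oplus\big[\Lambda F_\ell F_\ell^\top+\tfrac12(I-F_\ell)G_\ell(I-F_\ell)^\top\big].\end{gathered}\tag{4}$$
We will see that $\Delta_\ell$ and $G_\ell$ are the effective stiffness and variance added by levels $\ell,\dots,L$. The next lemma makes their effects cancel.

**Lemma 2** (*Exact cancellation*). For large $\Lambda$ and each $\ell$, there is a matrix $C_\ell$ with $I\preceq C_\ell\lesssim\Lambda I$ and
$$A_\ell^{-1}C_\ell A_\ell^{-1}=(A_\ell+\Delta_\ell)^{-1}(C_\ell+G_\ell)(A_\ell+\Delta_\ell)^{-1}=:\Sigma_\ell.\tag{5}$$
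Moreover, $C_L=\Lambda/(2+r_L)$.

It follows that, for every orthogonal projection $\Pi$,
$$\text{the model }(I\otimes A_\ell+\Pi\otimes\Delta_\ell,\ I\otimes C_\ell+\Pi\otimes G_\ell)\text{ has covariance }I\otimes\Sigma_\ell.\tag{6}$$

For $f\in\mathbb R^{V_\ell}$ and $x\in\mathcal X_\ell$, identify $f\otimes x$ with the vector
$$(x_\ell f,\ x_{\ell+1}J_\ell f,\ \dots,\ x_LJ_{L-1}\cdots J_\ell f)$$
on levels $\ell,\dots,L$. For $\ell\ge1$, decompose orthogonally
$$\mathbb R^{V_\ell}=\operatorname{range}(J_{\ell-1})\oplus\mathcal H_\ell\oplus\mathcal R_\ell,$$
where $\mathcal H_\ell$ consists of the vectors supported on the sources that do not depend on the last index $i$. Put $\mathcal H_0=0$ and $\mathcal R_0=\mathbb R^2$.

The spaces $(\mathcal H_\ell\oplus\mathcal R_\ell)\otimes\mathcal X_\ell$ are mutually orthogonal and span the site coordinates. On the $\ell$-th of them, $B^0$ acts as $I\otimes A_\ell$. Define the nonrandom block-diagonal matrix $C$ by
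$$C=\Lambda I\ \text{ on }\mathcal H_\ell\otimes\mathcal X_\ell,\qquad C=I\otimes C_\ell\ \text{ on }\mathcal R_\ell\otimes\mathcal X_\ell.$$

Let the index $\mathrm i$ denote the interior nodes and $\mathrm o$ the sites and pool. We define $\Sigma_X$ by
$$X_{\mathrm i}\sim\mathcal N(0,I),\qquad X_{\mathrm o}-B_{\mathrm{oi}}B_{\mathrm{ii}}^{-1}X_{\mathrm i}\sim\mathcal N(0,C\oplus\Lambda I),\tag{7}$$
with these two vectors independent. By Lemma 1, $\Sigma_X$ is nonrandom and is the same under both priors.

**Peeling off the levels.** Put
$$\mathcal E_\ell=\bigoplus_{j\le\ell}(\mathcal H_j\oplus\mathcal R_j)\otimes\mathcal X_j=\Big(\bigoplus_{j<\ell}\mathbb R^{V_j}\Big)\oplus(\mathbb R^{V_\ell}\otimes\mathcal X_\ell).$$
Let $\mathfrak M_\ell=(B^{(\ell)},C^{(\ell)})$ be the model on $\mathcal E_\ell$ with
$$B^{(\ell)}=B^0|_{\mathcal E_\ell}+\sum_{j<\ell}r_jW_jW_j^\top+W_\ell W_\ell^\top\otimes\Delta_\ell,\qquad C^{(\ell)}=C|_{\mathcal E_\ell}+W_\ell W_\ell^\top\otimes G_\ell.$$
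We pass from one model to the next by hiding some coordinates in a random subspace.

**Lemma 3** (*Hiding*). Let $(Y',Y'')$ be a centered Gaussian vector with $Y''\in\mathbb R^k$. Let $U:\mathbb R^k\to\mathbb R^m$ be a random isometry and let $Z\sim\mathcal N(0,I_m)$, with $(Y',Y'')$, $U$ and $Z$ independent. Let $P$ be the law of $n$ samples of
$$(Y',\ UY''+(I-UU^\top)Z),$$
with the same $U$ in every sample. Let $P_0$ be the law of $n$ samples of $(Y',Z)$, and let $U'$ be an independent copy of $U$.

(a) Suppose $\operatorname{Cov}(Y''\mid Y')\succeq\lambda I$ and $\operatorname{Cov}(Y'')\preceq I/\lambda$, where $0<\lambda\le1/2$. Then for every $T>0$,
$$\mathrm{TV}(P,P_0)\le\frac{2nk}{\lambda T}+\Big(\mathbb E\,e^{2T\|U^\top U'\|_2}-1\Big)^{1/2}.$$

(b) Suppose $U$ is a uniform coordinate injection, $\operatorname{Cov}(Y')=I$, and $(Y',Y'')$ has covariance $I+E$ with $\|E\|_2\le1/2$. If the last $k$ columns of $E$ have squared norms at most $v$, then
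$$\mathrm{TV}(P,P_0)^2\le\exp(k^2e^{2nv}/m)-1.$$

Say that a random model *reduces to* $\mathfrak M_\ell$ if its $n$-sample mixture law is within $o(1)$, in total variation, of the product of two laws. The first is the $n$-sample law of $\mathfrak M_\ell$. The second is a Gaussian law on the remaining coordinates that does not depend on $W_0,\dots,W_\ell$.

**Lemma 4** (*Peeling*). Suppose $n\le\Lambda^3$, $n\rho_L^2=o(\log p)$ and $p\ge\Lambda^{4\zeta}$. The following hold uniformly in the conditioning.

(a) Given $W_0,\dots,W_L$, the model induced on the sites and pool reduces to $\mathfrak M_L$.

(b) Given $W_0,\dots,W_\ell$ with $\ell<L$, the model $\mathfrak M_{\ell+1}$ reduces to $\mathfrak M_\ell$.

By (6), $\mathfrak M_0$ does not depend on $W_0$. This will give Theorem 1.

### 3.4 An estimator attaining the exponent

Rescale the data so that $I\preceq\Sigma_X\preceq\kappa I$. The estimator runs for $t_*=\lfloor\log_2p^2\rfloor+1$ rounds. Round $t$ uses two fresh batches, each of size
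$$m_t=\Big\lfloor\frac n8\max\{1/t_*,\,2^{t-t_*}\}\Big\rfloor,$$
with sample covariances $S$ and $S'$. This uses at most $n$ samples in all. Put $\varepsilon_t=\sqrt{\log p/m_t}$, $\varepsilon_0=\varepsilon_1$ and $q_t=\lfloor p^2/2^t\rfloor$. Let $\beta$ be a large constant depending only on $K$. Starting from $B_0=I$, each round has three steps.

1. **Repair.** Let $\widetilde B$ minimize $\operatorname{Tr}(BS)+\operatorname{Tr}(B^{-1}\Sigma_X)$ over the matrices $B\in\mathfrak B(p,2d,2K)$ that differ from $B_{t-1}$ in at most $q_{t-1}$ entries.
2. **Debias.** Let $\widetilde\Sigma=\widetilde B^{-1}\Sigma_X\widetilde B^{-1}$, and let $\mathcal T$ be the inverse of the linear map $\mathcal L(D)=\widetilde B^{-1}D\widetilde\Sigma+\widetilde\Sigma D\widetilde B^{-1}$. Set $\overline B=\frac32\widetilde B-\mathcal T(S')$.
3. **Round.** Choose $B_t\in\mathfrak B(p,d,K)$ and $\mathcal I\subseteq[p]$, with $|\mathcal I|$ as small as possible, such that $|(B_t-\overline B)_{ij}|\le\beta\varepsilon_t/2$ for all $i,j\notin\mathcal I$.

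The output $\widehat B$ is $B_{t_*}$ with all entries of magnitude at most $\beta\varepsilon_{t_*}$ set to zero. The loss in step 1 is the Gaussian case of the semi-dual optimal transport objective [10]. Step 2 is a one-step correction in the spirit of [9].

**Lemma 5** (*Halving*). Let $c_2$ be large enough. Condition on the first $t-1$ rounds, and suppose at most $q_{t-1}$ entries of $B_{t-1}-B^*$ exceed $\beta\varepsilon_{t-1}$ in magnitude. Then, with probability at least $1-2p^{-6}$, at most $q_t$ entries of $B_t-B^*$ exceed $\beta\varepsilon_t$ in magnitude.

## 4 An Example: A Path Versus a Cycle

Some dependence on $\Sigma_X$ is unavoidable even for the simplest electrical networks. Let $\mathsf L_0$ and $\mathsf L_1$ be the Laplacians of the path and the cycle on $1,\dots,p$.

**Proposition 1.** Let $p\ge4$ be even, $n\le p-1$ and $\epsilon>0$. There are a covariance $\Sigma_X\succ0$ and random diagonal matrices $0\preceq D_0,D_1\preceq\epsilon I$ such that the priors
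$$B^*=I+\mathsf L_\sigma/50+D_\sigma,\qquad\sigma\in\{0,1\},$$
induce laws of the $n$ samples that are within $\epsilon$ in total variation.

Every edge here has weight $1/50$. For $\epsilon\le1/50$ we have $\nu_{B^*-I}\le1/10$, so $\Gamma^*=B^{*-1}\otimes B^{*-1}$ satisfies $\nu_{\Gamma^*-I}\le1/4$. Hence the incoherence condition [A1] of [1] holds with $\alpha=2/3$, and $\nu_{B^*}$, $\nu_{B^{*-1}}$ and $\nu_{\Gamma^{*-1}}$ are all at most $2$. So no estimator can remove $\chi$ from the sample size in [1].

The mechanism is that of a balanced Wheatstone bridge. Nodes $1$ and $p$ are almost at equal potential, and joining them only rescales a tiny potential difference. Small changes in the shunts can imitate this rescaling. The same kind of confounding makes the noise level hard to estimate in dense regression [14].

## 5 Discussion and Future Work

For well-conditioned networks of bounded degree, the conditioning of the injections can be removed entirely from the error rate. In the sample size, its exponent cannot be brought below two.

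Three questions remain. First, our cascade uses weak edges in unknown locations, and the exponent may be smaller when every edge is strong. Second, we do not know whether a polynomial-time estimator attains the exponent two. Third, our bounds differ by a factor $\kappa^\eta\log p$, and the exact exponent at a fixed small degree is open.

## Appendix

**Overview.** We prove Lemmas 1–4 and Theorem 1, then Lemma 5 and Theorem 2, and finally Proposition 1.

### Proof of Lemma 1

Let $u_v$ be the expression in parentheses in (3). Each node has at most one parent, so the map $y\mapsto(b^{-1/2}\sum_{w\text{ child of }v}y_w)_v$ has norm at most one. Also $1\le\omega_v\le4/3$. With $y$ denoting all site and interior coordinates, the first two sums of (3) are therefore at most $|y|^2+\frac43(\frac32)^2|y|^2=4|y|^2$. They are at least
$$\sum_{v\text{ site}}y_v^2+\sum_{v\text{ interior}}u_v^2\ge|y|^2/4.$$
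The third sum lies in $[0,|y|^2]$. The last term lies between $|z|^2/2-\rho_L^2|y|^2$ and $2|z|^2+2\rho_L^2|y|^2$. Hence the spectrum of $B$ lies in $[1/6,6]$ for large $\Lambda$.

A site or interior node has at most $2b$ neighbors among its parent, siblings and children. It has at most $L+1$ neighbors through a column of some $W_\ell$, and at most one in the pool. A pool node has at most $L+2$ neighbors. Only the term with $W_0$ couples nodes $1$ and $2$, and no random term involves an interior node.

A Schur complement is obtained by minimizing the quadratic form over the eliminated coordinates. In a tree with root $c$ and depth $h$, telescoping gives
$$\sum_{v\text{ non-leaf}}(2\sqrt b)^{-\operatorname{depth}(v)}u_v=y_c-2^{-h}b^{-h/2}\sum_{w\text{ leaf}}y_w.$$
As the interior coordinates vary, this is the only constraint on $(u_v)$. Its coefficient vector has squared norm $\sum_{j<h}4^{-j}=\omega_c$. So the minimum of $\omega_c\sum_vu_v^2$ is the square of the right-hand side. Summing over the trees gives $B^0$. ∎

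### Proof of Lemma 2

*Orders of magnitude.* We show by downward induction that $\Delta_\ell\preceq I$ and
$$\Delta_\ell\asymp\operatorname{diag}(r_\ell,\dots,r_L),\qquad G_\ell\lesssim\Lambda\Delta_\ell,\qquad G_\ell\gtrsim\Lambda\operatorname{diag}(0,\rho_{\ell+1}^2,\dots,\rho_L^2).\tag{8}$$
The claims about $\Delta_\ell$ follow from $\Delta_\ell/3\preceq(2\Delta_\ell^{-1}+A_\ell^{-1})^{-1}\preceq\Delta_\ell/2$.

The bracket in (4) has quadratic form
$$\Lambda|F_\ell^\top x|^2+\tfrac12|G_\ell^{1/2}(x-F_\ell^\top x)|^2.$$
Since $|F_\ell^\top x|\asymp|\Delta_\ell x|$ and $G_\ell\lesssim\Lambda I$, the triangle inequality shows that the bracket is $\asymp G_\ell+\Lambda\Delta_\ell^2$. This gives the upper bound on $G_{\ell-1}$. It also gives the lower bound, because $\Delta_\ell^2\succeq\rho_\ell^2e_\ell e_\ell^\top$ for $\ell<L$ and $G_L=\Lambda\rho_L^2$.

*Solving (5).* The case $\ell=L$ is a scalar computation. Fix $\ell<L$ and drop it from the matrix subscripts. Choose an $A$-orthonormal basis $x^{(\ell)},\dots,x^{(L)}$ with $\Delta x^{(i)}=\mu_iAx^{(i)}$ and $\mu_\ell\ge\dots\ge\mu_L$. By (8) and the min–max principle, $\mu_i\asymp r_i$ and $\mu_i\le1$.

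Put $g_{ij}=x^{(i)\top}Gx^{(j)}$. Testing (5) against $Ax^{(i)}$ and $Ax^{(j)}$ shows that it is equivalent to
$$x^{(i)\top}Cx^{(j)}=g_{ij}Q_{ij},\qquad Q_{ij}=\frac1{\mu_i+\mu_j+\mu_i\mu_j}.$$
This defines $C$. Since $r_{i+1}/r_i\le\Lambda^{-\tau}$, we have $Q_{ij}/\sqrt{Q_{ii}Q_{jj}}=o(1)$ for $i\ne j$. Hence $\frac12\operatorname{diag}Q\preceq Q\preceq2\operatorname{diag}Q$. By the Schur product theorem, the matrix $(g_{ij}Q_{ij})$ is $\asymp\operatorname{diag}(g_{ii}/\mu_i)$.

The basis is well conditioned, and (8) gives $g_{ii}/\mu_i\lesssim\Lambda$. It remains to show that $g_{ii}/\mu_i\to\infty$. Write $x=x^{(i)}$, so that $|x|\asymp1$.

*Case $i>\ell$.* Row $\ell$ of the eigenvalue equation gives $r_\ell x_\ell=O(\mu_i)$. Thus $r_\ell x_\ell^2=O(\mu_i^2/r_\ell)=o(\mu_i)$, and so
$$\mu_i=x^\top\Delta x\lesssim\sum_{j>\ell}r_jx_j^2.$$
For every $j$ we have $\Lambda\rho_j^2\ge\Lambda^\tau r_j$. By (8), $g_{ii}\gtrsim\Lambda^\tau\mu_i$.

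*Case $i=\ell$.* Let $x'$ and $A'$ be the restrictions of $x$ and $A$ to indices above $\ell$. The corresponding rows of the eigenvalue equation give
$$x'=a_\ell x_\ell A'^{-1}e_{\ell+1}+O(\Lambda^{-\tau}).$$
Since $|x|\asymp1$, this forces $|x_\ell|\gtrsim1$. Since $A'^{-1}\succeq I/5$ and $a_\ell\ge\Lambda^{-\tau/3}$, it then gives $|x_{\ell+1}|\gtrsim a_\ell$. By (8),
$$\frac{g_{\ell\ell}}{\mu_\ell}\gtrsim\frac{\Lambda\rho_{\ell+1}^2a_\ell^2}{r_\ell}\ge\Lambda^{1-(\ell+2)\tau-2\tau/3}\ge\Lambda^{\tau/3}.\qquad∎$$

### Proof of Lemma 3

(a) We use Gaussian hypercontractivity [12] in the following form. If $Z_1,Z_2$ are jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\varrho$, then $\mathbb Ef(Z_1)f(Z_2)\le\|f\|_{1+\varrho}^2$.

Write $Y''=\mu+\sqrt\lambda Z''$, with $Z''$ standard Gaussian and independent of $(Y',\mu)$. Condition on the $n$ samples of $(Y',\mu)$, and stack the means into $\boldsymbol\mu\in\mathbb R^{nk}$. Let $f$ be the density of $\mathcal N(\boldsymbol\mu,\lambda I)$ relative to the standard Gaussian. Then
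$$\log\sup f=\frac{nk}2\log\frac1\lambda+\frac{|\boldsymbol\mu|^2}{2(1-\lambda)},$$
which has expectation at most $2nk/\lambda$. By Markov's inequality, $\sup f\le e^T$ outside an event of probability at most $2nk/(\lambda T)$.

The conditional likelihood ratio is $\mathbb E_Uf(U^\top Z)$, with $U^\top$ applied to each sample. If $\sup f\le e^T$, then $\|f\|_1=1$ gives $\|f\|_{1+\varrho}\le e^{T\varrho}$. So the second moment of the likelihood ratio satisfies
$$\mathbb E\,f(U^\top Z)f(U'^\top Z)\le\mathbb E\,e^{2T\|U^\top U'\|_2}.$$
The claim follows from Cauchy–Schwarz and averaging over $(Y',\mu)$.

(b) Let $I+E_U$ be the covariance of one sample given $U$. Gaussian integration shows that the second moment of $dP/dP_0$ is $\mathbb E\det(I-E_UE_{U'})^{-n/2}$. Let $O$ be the number of coordinates selected by both injections.

In $\operatorname{Tr}((E_UE_{U'})^j)$, each index belongs to an entry of $E_U$ and to an entry of $E_{U'}$. We may therefore restrict both matrices to the coordinates of $Y'$ and the $O$ common coordinates. Their $Y'$ blocks vanish, so the restrictions have squared Frobenius norms at most $2vO$. Hence
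$$-\frac n2\log\det(I-E_UE_{U'})\le\frac n2\sum_{j\ge1}2vO\cdot4^{1-j}\le2nvO.$$
The variable $O$ is hypergeometric, so its moment generating function is at most that of $\mathrm{Bin}(k,k/m)$ [13]. Thus $\mathbb Ee^{2nvO}\le\exp(k^2e^{2nv}/m)$. ∎

### Proof of Lemma 4

By Lemma 2 and (8), we have $B^{(\ell)}\asymp I$ and $I\preceq C^{(\ell)}\lesssim\Lambda I$ for every $\ell$.

**(a)** Write $\rho=\rho_L$ and $W=W_L$. By (2), (7) and Lemma 1, we may eliminate the interior nodes. This leaves independent injections $X\sim\mathcal N(0,C)$ on the sites and $X^\circ\sim\mathcal N(0,\Lambda I)$ on the pool. Eliminating the pool as well gives
$$B^{(L)}Y=X-\rho W\iota^\top X^\circ,\qquad Y^\circ=X^\circ-\rho\,\iota W^\top Y.$$
So the site potentials $Y$ follow $\mathfrak M_L$, and the unused pool potentials are independent $\mathcal N(0,\Lambda)$ variables.

Apply Lemma 3(b) to $Y'=(C^{(L)})^{-1/2}B^{(L)}Y$ and $Y''=\Lambda^{-1/2}\iota^\top Y^\circ$. We have $\|\operatorname{Cov}(Y'')-I\|_2=O(\rho^2)$ and
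$$\mathbb E\,Y'Y''^\top=-\rho\Lambda^{1/2}(C^{(L)})^{-1/2}W-\rho\Lambda^{-1/2}(C^{(L)})^{1/2}(B^{(L)})^{-1}W.$$
Hence $\|E\|_2=O(\rho\sqrt\Lambda)$, which is $o(1)$ because $L\ge3$.

The projection of a column $w$ of $W$ onto $\operatorname{range}(J_{L-1})$ has squared norm $1/(2M_{L-1}N_{L-1})\le1/\Lambda$. On $\mathcal H_L\oplus\mathcal R_L$ we have $C\succeq\Lambda I/3$. Therefore $w^\top(C^{(L)})^{-1}w\le w^\top C^{-1}w\le4/\Lambda$, and we may take $v=O(\rho^2)$.

Finally, $e^{2nv}=p^{o(1)}$, $k_L^2\le\sqrt p$, and the pool has at least $p/2$ nodes. So the bound of Lemma 3(b) is $o(1)$.

**(b)** Write $k,M,N$ for $k_\ell,M_\ell,N_\ell$, and drop the subscript $\ell+1$ from $A,\Delta,G,F,\mathcal H,\mathcal R,\mathcal X$. Split the domain of $W_{\ell+1}$ into
$$\mathcal D_1=\mathbb R^k\otimes\mathbf1\otimes\mathbf1,\qquad\mathcal D_2=\mathbb R^k\otimes\mathbf1^\perp\otimes\mathbf1,\qquad\mathcal D_3=\mathbb R^k\otimes\mathbb R^M\otimes\mathbf1^\perp.$$
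The map $\Phi$ is the tensor product of $W_\ell$ with a permutation of $\Omega_\ell$. It therefore acts on $\mathcal D_1\cong\mathbb R^k$ as $J_\ell W_\ell$, and it maps $\mathcal D_2\oplus\mathcal D_3$ into $\mathcal R$. Also $\Psi\mathcal D_1\oplus\Psi\mathcal D_2=\mathcal H$ and $\Psi\mathcal D_3\subseteq\mathcal R$.

It follows that $B^{(\ell+1)}$ and $C^{(\ell+1)}$ are both block diagonal with respect to the three sectors
$$\mathcal E_\ell\oplus(\Psi\mathcal D_1\otimes\mathcal X),\qquad(\Phi\mathcal D_2\oplus\Psi\mathcal D_2)\otimes\mathcal X,\qquad(\mathcal R\ominus\Phi\mathcal D_2)\otimes\mathcal X.$$
Given the shifts and signs, the potentials in different sectors are independent.

*First sector.* For each vector in an orthonormal basis of $\mathcal D_1$, consider its $\Phi$- and $\Psi$-copies of $\mathcal X$. On these two copies, the terms containing $W_{\ell+1}$ add
$$\tfrac12\begin{pmatrix}\Delta&\Delta\\\Delta&\Delta\end{pmatrix}\text{ to the network},\qquad\tfrac12\begin{pmatrix}G&G\\G&G\end{pmatrix}\text{ to the injection covariance}.$$
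Apart from these terms, the $\Psi$-copy is decoupled, with network matrix $A$ and injection covariance $\Lambda I$. Eliminate it by (2). The transfer matrix is $\frac12\Delta(A+\frac12\Delta)^{-1}=F$. The $\Phi$-copy gains stiffness
$$\tfrac12\Delta-\tfrac12F\Delta=(2\Delta^{-1}+A^{-1})^{-1}$$
and injection covariance $\Lambda FF^\top+\frac12(I-F)G(I-F)^\top$. By (4), the marginal on $\mathcal E_\ell$ is exactly $\mathfrak M_\ell$.

*Second sector.* In the coordinates given by $\Phi$ and $\Psi$, this sector consists of independent copies of one fixed Gaussian vector on $\mathcal X\oplus\mathcal X$. Let $\Sigma'$ be the covariance of its $\Psi$-half.

*Third sector.* By (6), its covariance is $I\otimes\Sigma_{\ell+1}$.

We now apply Lemma 3(a) twice. All the covariances above have spectra between constant multiples of $1$ and $\Lambda$. After whitening, the hypothesis of the lemma therefore holds with $\lambda\asymp1/\Lambda$.

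*Averaging over the shifts.* Fix the signs. Whiten $\mathcal R\otimes\mathcal X$ by $I\otimes\Sigma_{\ell+1}^{-1/2}$. Take $U=\Phi|_{\mathcal D_2}\otimes I$, and let $Y'$ consist of the potentials on $\mathcal E_\ell\oplus(\mathcal H\otimes\mathcal X)$. By the sector description, the law of $(Y',Y'')$ does not depend on the shifts. Diagonalizing the cyclic shifts gives
$$\|U^\top U'\|_2=\max_{0<j<M}\Big|\frac1N\sum_{i=1}^Ne^{2\pi\sqrt{-1}\,j(s_i'-s_i)/M}\Big|.$$
Take $T=kM\Lambda^5$, so that $N=T^4$ and $M\le T$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\mathbb P\big(\|U^\top U'\|_2>1/(T\Lambda)\big)\le4T\exp\big(-T^2/(4\Lambda^2)\big).\tag{9}$$
Since $T\ge\Lambda^5$,
$$\mathbb E\,e^{2T\|U^\top U'\|_2}\le e^{2/\Lambda}+4T\exp\big(2T-T^2/(4\Lambda^2)\big)=1+o(1).$$
The other term in Lemma 3(a) is $O(nkM\Lambda/T)=O(1/\Lambda)$. At a cost of $o(1)$, we may thus replace the potentials on $\mathcal R\otimes\mathcal X$ by an independent Gaussian with covariance $I\otimes\Sigma_{\ell+1}$.

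*Averaging over the signs.* What remains is the first sector, together with an independent Gaussian of covariance $I\otimes\Sigma'$ on $(\mathcal H\ominus\Psi\mathcal D_1)\otimes\mathcal X$. Whiten $\mathcal H\otimes\mathcal X$ by $I\otimes\Sigma'^{-1/2}$. Take $U=\Psi|_{\mathcal D_1}\otimes I$, and let $Y'$ consist of the potentials on $\mathcal E_\ell$. The law of $(Y',Y'')$ does not depend on the signs, and $\|U^\top U'\|_2=|\xi^\top\xi'|/M$.

Take $T=k\Lambda^5$, so that $M=T^4$. Then (9) holds again, and the other term is $O(nk\Lambda/T)=O(1/\Lambda)$. At a cost of $o(1)$, we may replace the potentials on $\mathcal H\otimes\mathcal X$ by an independent Gaussian with covariance $I\otimes\Sigma'$.

Neither $\Sigma_{\ell+1}$ nor $\Sigma'$ depends on $W_0,\dots,W_\ell$, which proves (b). ∎

### Proof of Theorem 1

By Lemma 1, $\|B_{\mathrm{oi}}B_{\mathrm{ii}}^{-1}\|_2=O(1)$. By (7) and Lemma 2, $\Sigma_X$ then has condition number at most $c\Lambda$, for a constant $c\ge1$. Let $\Lambda$ be the largest power of $b$ with $c\Lambda\le\kappa$, so that $\Lambda\asymp\kappa$. Set $d=2b+L+3$ and $c_1=4\zeta$. Part (a) follows from Lemma 1.

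Since $\rho_L^2=\Lambda^{-2+4\tau}$ and $4\tau<\eta$, the hypotheses of Lemma 4 hold for large $\kappa$. The interior potentials are
$$Y_{\mathrm i}=B_{\mathrm{ii}}^{-1}(X_{\mathrm i}-B_{\mathrm{io}}Y_{\mathrm o}),$$
and $X_{\mathrm i}$ is independent of $Y_{\mathrm o}$ by (2) and (7). They are thus obtained from $Y_{\mathrm o}$ by a fixed Markov kernel and may be discarded.

Apply Lemma 4(a), and then Lemma 4(b) for $\ell=L-1,\dots,0$, averaging over the conditioning each time. Under either prior, the law of the data is within $o(1)$ of the $n$-sample law of $\mathfrak M_0$ times a common Gaussian law. By (6), $\mathfrak M_0$ has covariance $I_2\otimes\Sigma_0$ for both choices of $W_0$. This proves (b).

An estimate within less than $1/4$ of $B^*_{12}$ identifies the prior. By (b), every test has average error probability at least $9/20$. This proves (c). ∎

### Proof of Lemma 5

Write $\Sigma=\Sigma^*$, $q=q_{t-1}$, $m=m_t$ and $\varepsilon=\varepsilon_t$. Constants now depend only on $d$ and $K$. We have $I\lesssim\Sigma\lesssim\kappa I$ and $\varepsilon_{t-1}\le2\varepsilon$. By increasing $c_2$, we can make $\kappa\varepsilon$ smaller than any given constant.

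We use Bernstein's inequality for Gaussian quadratic forms. For a fixed symmetric $H$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|\langle H,S-\Sigma\rangle|\le c\Big(\sqrt{\frac um}\,\|\Sigma^{1/2}H\Sigma^{1/2}\|_F+\frac um\|\Sigma^{1/2}H\Sigma^{1/2}\|_2\Big),\tag{10}$$
where $c$ is an absolute constant.

*Repair.* Let $D$ be $B_{t-1}-B^*$ with its entries of magnitude above $\beta\varepsilon_{t-1}$ set to zero. Each row has at most $2d$ nonzero entries, so $\|D\|_2\lesssim\varepsilon$. Hence $B^\circ=B^*+D$ is feasible in step 1. The matrix $H=\widetilde B-B^\circ$ has at most $2q$ nonzero entries, and $\|H\|_2\le2K$. We claim that, with probability at least $1-p^{-6}$,
$$x^2:=\|\Sigma^{1/2}H\|_F^2\lesssim q\kappa\varepsilon^2.\tag{11}$$
This is trivial for $q=0$, so let $q\ge1$.

Let $\Sigma^\circ=B^{\circ-1}\Sigma_XB^{\circ-1}$. The identity $B^\circ\widetilde B^{-1}B^\circ=B^\circ-H+H\widetilde B^{-1}H$ and the optimality of $\widetilde B$ give
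$$\operatorname{Tr}(\Sigma^\circ H\widetilde B^{-1}H)\le\langle H,\Sigma^\circ-\Sigma\rangle+\langle H,\Sigma-S\rangle.\tag{12}$$
We have $\Sigma^\circ=(I-E)\Sigma(I-E)^\top$ with $E=B^{\circ-1}D$, and $\|E\Sigma^{1/2}\|_2\lesssim\varepsilon\sqrt\kappa$ is small. Thus $\Sigma^\circ\succeq\Sigma/4$, and the left side of (12) is $\gtrsim x^2$. Since $H$ has rank at most $2q$,
$$|\langle H,\Sigma^\circ-\Sigma\rangle|\le2|\operatorname{Tr}(\Sigma^{1/2}HE\Sigma^{1/2})|+|\operatorname{Tr}(HE\Sigma E^\top)|\lesssim\varepsilon\sqrt{q\kappa}\,x+q\kappa\varepsilon^2.$$

The right side of (10) is a norm in $H$. There are at most $p^{6q}$ possible supports. On each of them, the unit sphere of this norm has a $1/2$-net of size at most $5^{2q}$. Take $u$ to be a large multiple of $q\log p$. A union bound shows that, with probability at least $1-p^{-6}$, (10) holds with $2c$ in place of $c$ for all symmetric matrices with at most $2q$ nonzero entries.

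On this event, the last term of (12) is also $\lesssim\varepsilon\sqrt{q\kappa}\,x+q\kappa\varepsilon^2$. Solving the resulting quadratic inequality proves (11).

*Debias.* Condition on $\widetilde B$. Put $P=\widetilde B^{-1/2}\Sigma_X\widetilde B^{-1/2}\succeq I/(2K)$ and $R_u=\widetilde B^{1/2}e^{-uP}\widetilde B^{1/2}$. Solving the Lyapunov equation gives
$$\mathcal T(Z)=\int_0^\infty R_uZR_u\,du.$$
So $\mathcal T$ preserves positive semidefiniteness, and it is bounded by a constant in both the operator and trace norms.

Let $\Delta=\widetilde B-B^*=D+H$ and $N=B^{*-1}\Delta$. Direct multiplication gives
$$\Sigma=(I+N)\widetilde\Sigma(I+N)^\top,\qquad N=\widetilde B^{-1}(\Delta+\Delta B^{*-1}\Delta),\qquad N\widetilde\Sigma N^\top=\widetilde B^{-1}\Delta\Sigma\Delta\widetilde B^{-1}.$$
Define $\mathcal Q(Z)=ZB^{*-1}Z+\mathcal T(\widetilde B^{-1}Z\Sigma Z\widetilde B^{-1})$. Since $\mathcal L(\widetilde B)=2\widetilde\Sigma$, these identities yield
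$$\mathcal T(\Sigma)=\tfrac32\widetilde B-B^*+\mathcal Q(\Delta),\qquad\overline B-B^*=-\mathcal Q(\Delta)-\mathcal T(S'-\Sigma).\tag{13}$$

On symmetric matrices, $\mathcal Q$ is quadratic with positive semidefinite values. Hence $0\preceq\mathcal Q(\Delta)\preceq2\mathcal Q(D)+2\mathcal Q(H)$. Moreover $\|\mathcal Q(D)\|_2\lesssim\kappa\varepsilon^2$, which makes it at most $\varepsilon/4$, and (11) gives $\operatorname{Tr}\mathcal Q(H)\lesssim q\kappa\varepsilon^2$. The set
$$\mathcal I^*=\{i:\mathcal Q(\Delta)_{ii}>\varepsilon\}$$
therefore has size $\lesssim q\kappa\varepsilon$. For $i,j\notin\mathcal I^*$, semidefiniteness gives $|\mathcal Q(\Delta)_{ij}|\le\varepsilon$.

For the noise term, $\mathcal T(S'-\Sigma)_{ij}=\langle Z_{ij},S'-\Sigma\rangle$, where $Z_{ij}$ is the symmetric part of $\int_0^\infty R_ue_ie_j^\top R_u\,du$. By Cauchy–Schwarz and (13), for $i,j\notin\mathcal I^*$,
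$$\|\Sigma^{1/2}Z_{ij}\Sigma^{1/2}\|_F\le\sqrt{\mathcal T(\Sigma)_{ii}\mathcal T(\Sigma)_{jj}}\le4K.$$
Apply (10) to the fresh batch $S'$ with $u=9\log p$. With probability at least $1-p^{-6}$,
$$|(\overline B-B^*)_{ij}|\le(48cK+1)\varepsilon\qquad\text{for all }i,j\notin\mathcal I^*.$$
We take $\beta=2(48cK+1)$, which depends only on $K$.

*Round.* The pair $(B^*,\mathcal I^*)$ is feasible in step 3, so $|\mathcal I|\le|\mathcal I^*|$. Any entry of $B_t-B^*$ exceeding $\beta\varepsilon$ lies in a row or column indexed by $\mathcal I\cup\mathcal I^*$. Each row and column has at most $2d$ nonzero entries. The number of such entries is thus at most $8d|\mathcal I^*|\lesssim q\kappa\varepsilon$. For small $\kappa\varepsilon$, this integer is at most $\lfloor q/2\rfloor=q_t$. ∎

### Proof of Theorem 2

The hypothesis of Lemma 5 holds for $t=1$ because $q_0=p^2$. All rounds succeed with probability at least $1-2t_*p^{-6}\ge1-1/p$. Since $q_{t_*}=0$, we then have
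$$\|B_{t_*}-B^*\|_\infty\le\beta\varepsilon_{t_*}\le4\beta\sqrt{\log p/n}.$$
Thresholding removes every false edge and at most doubles this bound. This gives (a) and (b) with $c_3=8\beta$, and (c) follows from (b). ∎

### Proof of Proposition 1

Let $w=1/50$, $A=I+w\mathsf L_0$, $z=e_1-e_p$ and $x=A^{-1}z$. Then $\mathsf L_1=\mathsf L_0+zz^\top$. The vector $x$ is antisymmetric under reversal of the path. Its first half solves a system with right-hand side $e_1$ whose matrix is positive definite, irreducible and nonpositive off the diagonal. Such a matrix has an entrywise positive inverse, so every $x_i$ is nonzero.

Let $\Pi$ be the projection onto $z^\perp$, and put $\gamma=1+wz^\top x$. For small $\delta>0$, define
$$X=A(Z+\delta^2gz/2),\qquad D_\sigma=\delta\gamma^\sigma\operatorname{diag}(\theta),$$
where $Z\sim\mathcal N(0,\Pi)$, $g\sim\mathcal N(0,1)$ and $\theta\sim\mathrm{Unif}([0,1]^p)$ are independent. The covariance of $X$ is positive definite and does not depend on $\sigma$.

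The potentials depend smoothly on $(\delta,\theta,Z,g)$, and $Y=Z$ at $\delta=0$. Multiplying (1) by $x^\top$ gives
$$z^\top Y/\delta=-\sum_i\theta_ix_iY_i+\delta\gamma^{-\sigma}g.$$
Consider the map sending $(\theta,(Z^{(t)},g^{(t)})_{t\le n})$ to the rescaled data $(\Pi Y^{(t)},z^\top Y^{(t)}/\delta)_{t\le n}\in(z^\perp\times\mathbb R)^n$. As $\delta\to0$, it converges in $C^1$ on compact sets to
$$\Big(Z^{(t)},\ -\sum_i\theta_ix_iZ_i^{(t)}\Big)_{t\le n},$$
which does not depend on $\sigma$. Since $n\le p-1$, the $Z^{(t)}$ are almost surely linearly independent. As every $x_i\ne0$, the limit map has surjective derivative almost everywhere.

We use the following standard fact [15]. If smooth maps between Euclidean spaces converge in $C^1$ on compact sets, and the limit has surjective derivative almost everywhere, then the images of any absolutely continuous probability measure converge in total variation.

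Both laws of the rescaled data therefore converge to the same limit. The rescaling is invertible and does not depend on $\sigma$, so a small enough $\delta$ proves the proposition. ∎
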